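\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\Law}{\mathcal{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the Renewal Theorem and Convergence Rates\\ for Non-rigid Stationary Inter-renewal Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider random walks with stationary ergodic increments of positive mean, and make no mixing assumption. The walk is called non-rigid if resampling a finite block of the driving variables displaces its remote future, relative to its remote past, by a finite amount that is not almost surely zero. It suffices that one increment is not a function of all the others. We prove Blackwell's theorem, in its non-arithmetic, arithmetic and infinite-mean forms, for every non-rigid walk whose renewal measure is finite near the origin. If the mean is finite and the law of one increment given all the others is not almost surely singular, the entire future after time $t$ converges to equilibrium in total variation. For positive square-integrable increments satisfying an integration-by-parts condition, we bound the distance explicitly by variances of ergodic averages. This gives an unconditional convergence theorem for the quasi-renewal processes of Kalimulina and Zverkina in a stationary ergodic environment, and, under a local density bound, a rate that is optimal in the worst case. We also find, within a factor of three, the best Lorden constant for positive stationary ergodic sequences with a given marginal law of finite mean.
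\end{abstract}

\section{Introduction}

Many queueing and reliability models consist of cycles that are stationary but not independent. The ergodic theorem gives convergence of such a model to equilibrium only in the Ces\`aro sense. Ordinary convergence requires a renewal theorem, which for dependent cycles is usually derived from asymptotic independence or from Markov structure. Kalimulina and Zverkina \cite{KZ} proposed a class in which neither is available: $\xi_k=\min\{\zeta_k,\theta_k\}$, with i.i.d.\ $\zeta_k$ and an independent, arbitrarily dependent sequence $\theta_k$. Their Lorden-type bound needs a renewal-measure domination condition (RD), and their $1/t$ estimate presupposes a successful coupling. Unconditional convergence is left open.

We show that, for stationary ergodic increments, mixing can be replaced by a non-degeneracy condition (NR). This condition holds as soon as one increment cannot be reconstructed from all the others. The main result, Theorem~\ref{thm:main}, is the renewal theorem under (NR). The idea is that any oscillation which survives as $t\to\infty$ can be read both from the remote past and from the remote future. If a local change can displace one relative to the other, then the displacement is a period of the oscillation. For local models of finite mean that are non-arithmetic and non-rigid, Theorem~\ref{thm:tv} identifies the limit of the total-variation distance to equilibrium. Theorem~\ref{thm:rate} gives a rate under an integration-by-parts condition. Theorem~\ref{thm:lorden} is a Lorden inequality for positive increments which uses only their marginal law.

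The examples show the range of these results. For the class of \cite{KZ} with stationary ergodic $\theta$, convergence in total variation holds without (RD). Under a local density bound and a second moment, the distance at time $t$ is at most a constant times the error in the law of large numbers at time $\sqrt t$. A Markov-modulated family shows that this order is optimal in the worst case. We also treat functions of i.i.d.\ innovations and long-memory durations. A Cox process shows that hazard bounds given the past cannot replace (NR). Non-stationary environments are not covered.

Section~\ref{sec:classical} fixes the terminology and reviews earlier work. Section~\ref{sec:flow} constructs the stationary flow. Section~\ref{sec:main} contains the general theorems, and Section~\ref{sec:examples} the examples.

\section{The classical renewal theorem and its extensions to dependent increments}\label{sec:classical}

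Let $E$ be a standard Borel space and $\Omega=E^{\ZZ}$, with coordinates $Z_k$ and shift $T$, so that $Z_k\circ T=Z_{k+1}$. Throughout, $\PP$ is $T$-invariant and ergodic.

\begin{definition}[Stationary model]
Let $\xi_0$ be a real random variable on $\Omega$ with $\EE\xi_0^-<\infty$ and $\mu:=\EE\xi_0\in(0,\infty]$. Set
\[
\xi_k:=\xi_0\circ T^k,\qquad S_0:=0,\qquad S_k-S_{k-1}=\xi_k,\qquad k\in\ZZ .
\]
The model is \emph{local} if $\xi_k=\xi(Z_k)$ for a measurable function $\xi$ on $E$.
\end{definition}

Every stationary ergodic sequence with such a mean has the local representation $Z_k=\xi_k$. In applications $Z_k$ may be a whole cycle, of length $\xi_k$. We discard the null set on which $S_k\to\pm\infty$ as $k\to\pm\infty$ fails.

\begin{definition}[Overshoot and renewal measure]
For $k\in\ZZ$, $t\in\RR$ and Borel $A\subset\RR$, put
\[
M_k:=\max_{j\le k}S_j,\quad \nu(t):=\min\{k\in\ZZ:S_k>t\},\quad W_t:=S_{\nu(t)}-t,\quad U(A):=\sum_{k\ge0}\PP\{S_k\in A\}.
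\]
\end{definition}

For $t\ge M_0$, the variable $W_t$ is the usual overshoot. For positive increments it is the forward recurrence time.

\begin{definition}[Arithmetic model]
A number $d>0$ is a \emph{span} if there is a measurable $\gamma:\Omega\to[0,d)$ such that, with $\gamma_k:=\gamma\circ T^k$,
\begin{equation}\label{eq:span}
\xi_1-\gamma_1+\gamma_0\in d\ZZ\qquad\text{a.s.}
\end{equation}
The model is \emph{arithmetic} if it has a span.
\end{definition}

For i.i.d.\ increments this reduces to the usual notion. In that case Blackwell's theorem \cite{Blackwell} states that $U(t+I)\to|I|/\mu$ for every bounded interval $I$, unless the model is arithmetic.

\begin{remark}[Earlier results]
The closest earlier work is Berbee's monograph \cite{Berbee}, which develops renewal theory for stationary increments by coupling, mainly under conditions of weak Bernoulli type. Other extensions concern $m$-dependent increments \cite{Janson}, Markov random walks \cite{Kesten,Alsmeyer}, and sequences with rapidly fading memory \cite{Lalley,Kombrink}. Loss of memory for sums of countably valued stationary variables is studied in \cite{Berbee,BdH}. The countably valued local case of Theorem~\ref{thm:main} is close to that work, and no priority is claimed for it.

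The passage from mixing of the associated flow to Blackwell's theorem is known; see \cite{Mori,Delasnerie,DM}, and \cite{Blanchard} for the link with $K$-flows. The issue is to verify that mixing. Without it one has Ces\`aro convergence in total variation \cite{Thorisson}.
\end{remark}

\begin{remark}[Origin of the methods]
Proposition~\ref{prop:mixing} adapts the Hopf argument, in the weak-limit form of Babillot \cite{Babillot} and Coud\`ene \cite{Coudene}. Resampled pairs replace stable and unstable manifolds. The word ``rigid'' is borrowed from \cite{GP}. The smoothing step in Theorem~\ref{thm:rate} is related to the resampling bounds of \cite{RR} and to integration by parts on a smooth component \cite{BC}.
\end{remark}

\section{The stationary flow via the overshoot}\label{sec:flow}

The following construction is standard in Palm theory. We record it in a form that allows negative increments. The map
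\[
\widehat T(\omega,t):=(T\omega,\,t-S_1(\omega))
\]
preserves $\PP\otimes\Leb$, commutes with translations in $t$, and lowers $\nu$ by one. Hence
\[
\XX:=\{(\omega,t):\nu(t)=0\}=\{(\omega,t):M_{-1}\le t<0\}
\]
meets every $\widehat T$-orbit exactly once. Let $m$ be the restriction of $\PP\otimes\Leb$ to $\XX$. Define
\[
\Psi_t(\omega):=(T^{\nu(t)}\omega,\,-W_t)\in\XX,\qquad \Theta_s(\omega,t):=\Psi_{t+s}(\omega),\qquad \Sigma F:=\sum_{k\in\ZZ}F\circ\widehat T^k .
\]
Then $\Theta_s\Psi_t=\Psi_{t+s}$ and $\Psi_t\circ T^k=\Psi_{t+S_k}$. For a function $u$ on $\RR$, we write $\Sigma u$ for $\Sigma(1\otimes u)$.

\begin{lemma}[Unfolding]\label{lem:flow}
The flow $\Theta$ preserves $m$ and is ergodic, and $m(\XX)=\mu$. For nonnegative measurable $F$ and $f$,
\begin{equation}\label{eq:unfold}
\EE\int_\RR F(\omega,s)f(\Psi_{t+s})\,ds=\int_\XX(\Sigma F)\,(f\circ\Theta_t)\,dm,
\qquad
\EE\int_{M_{k-1}}^{M_k}f(\Psi_s)\,ds=\int_\XX f\,dm .
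\end{equation}
\end{lemma}

\begin{proof}
Both formulas follow by splitting $\Omega\times\RR$ into the sets $\widehat T^{-k}\XX=\{M_{k-1}\le t<M_k\}$. If $F$ is a time translate of $\one_\XX$, then $\Sigma F=1$, which gives the invariance of $m$. A flow-invariant function lifts to a function on $\Omega\times\RR$ that is invariant under translations and under $\widehat T$, and is therefore constant. Finally, the sequence $M_k-M_{k-1}$ is stationary with mean $m(\XX)$, and $M_k/k\to\mu$ as $k\to\infty$.
\end{proof}

\begin{definition}[Future and equilibrium law]
In a local model with $\mu<\infty$, the \emph{future at time $t$} is
\[
V_t:=(W_t;\,Z_{\nu(t)},Z_{\nu(t)+1},\dots)=V(\Psi_t),\qquad\text{where } V(\omega,t):=(-t;Z_0,Z_1,\dots).
\]
Its \emph{equilibrium law} $\pi$ is the law of $V$ under $m/\mu$. We write
\[
D(t):=\|\Law(V_t)-\pi\|_{\mathrm{TV}}=\sup_C|\PP\{V_t\in C\}-\pi(C)| .
\]
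\end{definition}

For positive increments, the age $\xi_{\nu(t)}-W_t$ is a function of $V_t$. So is the whole path after time $t$ of any process assembled from the cycles $Z_k$. Bounds on $D(t)$ therefore apply to both.

Let $V_t^+$ be defined like $V_t$, with the first passage taken over $k\ge1$ only. It is a function of $(Z_1,Z_2,\dots)$, and
\begin{equation}\label{eq:restart}
V_t=V^+_{t-S_n}\circ T^n\qquad\text{whenever } t\ge M_n .
\end{equation}

\section{The renewal theorem under non-rigidity and convergence rates}\label{sec:main}

\subsection{Non-rigid setting}

Let $\mathcal O_n:=\sigma(Z_k:k\le0\text{ or }k>n)$. Let $\omega,\omega'$ both have law $\PP$, agree outside $\{1,\dots,n\}$, and be conditionally independent given these common coordinates. Primes denote quantities computed from $\omega'$.

\medskip
\noindent\textbf{Condition (NR).} For some $n\ge1$, the limits $\Delta^\pm:=\lim_{k\to\pm\infty}(S_k-S_k')$ exist and are finite almost surely, and
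\begin{equation}\tag{NR}
\Delta:=\Delta^+-\Delta^-=\sum_{k\in\ZZ}(\xi_k-\xi_k')\quad\text{is not almost surely zero.}
\end{equation}

In a local model $\Delta=S_n-S_n'$. There (NR) says exactly that some $S_n$ is not almost surely a function of the variables $Z_k$, $k\notin\{1,\dots,n\}$.

Assume (NR) throughout this subsection. Let $H\ne\{0\}$ be the closed subgroup of $\RR$ generated by the support of $\Delta$. Let $\tau$ be a standard normal variable independent of $(\omega,\omega')$, and define three random points of $\XX$:
\[
x:=\Psi_\tau(\omega),\qquad x^\pm:=\Psi_{\tau-\Delta^\pm}(\omega').
\]
Then $x^-=\Theta_\Delta x^+$. The preimage of an $m$-null set under $(\omega,t)\mapsto\Psi_t(\omega)$ is $\PP\otimes\Leb$-null, so the laws of $x$ and $x^\pm$ are absolutely continuous with respect to $m$.

\begin{lemma}[Asymptotic pairs]\label{lem:pairs}
For every $f\in L^2(m)$,
\[
f(\Theta_tx)-f(\Theta_tx^\pm)\to0\quad\text{in probability as } t\to\pm\infty .
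\]
\end{lemma}

\begin{proof}
Since $m$ is invariant, the laws of $\Theta_tx$ and $\Theta_tx^\pm$ are absolutely continuous with respect to $m$ uniformly in $t$. The class of functions with the stated property is therefore a linear space closed under convergence in $m$-measure.

Let $f=\Sigma(a\otimes u)$, where $a$ is bounded and depends on finitely many coordinates, and $u\in C_c(\RR)$. Then
\[
f(\Theta_tx)-f(\Theta_tx^\pm)=\sum_k\Bigl[a(T^k\omega)\,u(t+\tau-S_k)-a(T^k\omega')\,u(t+\tau-\Delta^\pm-S_k')\Bigr].
\]
As $t\to\pm\infty$, only indices $k\to\pm\infty$ contribute. For these, $a(T^k\omega)=a(T^k\omega')$ and $S_k-S'_k-\Delta^\pm\to0$. By uniform continuity of $u$, the sum is at most $o(1)\,(\Sigma\one_I)(\Theta_tx)$ in absolute value, for a fixed bounded interval $I$. The last factor is tight because $\Sigma\one_I\in L^1(m)$. Thus $f$ belongs to the class.

The functions $a\otimes u$ span a dense subspace of $L^1(\PP\otimes\Leb)$, and $\Sigma$ is a contraction onto $L^1(m)$. So the class contains $L^1(m)$, and hence $L^2(m)$.
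\end{proof}

\begin{lemma}[Periods]\label{lem:periods}
Let $g\in L^2(m)$ satisfy $g(\Theta_tx^+)=g(\Theta_tx^-)$ almost surely for each $t$. Then $g\circ\Theta_h=g$ for all $h\in H$.
\end{lemma}

\begin{proof}
By \eqref{eq:unfold}, the function $t\mapsto g(\Psi_t(\omega'))$ is almost surely locally integrable. Its periods, in the almost-everywhere sense, form a random closed subgroup of $\RR$. Replacing $\omega'$ by $T\omega'$ only translates the function, so by ergodicity this subgroup almost surely equals a fixed group $H_g$. By Fubini's theorem and the hypothesis, $\Delta\in H_g$ almost surely. Hence $H\subset H_g$.
\end{proof}

\begin{proposition}[Mixing up to periodicity]\label{prop:mixing}
Let $\Pi$ be the orthogonal projection of $L^2(m)$ onto the functions invariant under all $\Theta_h$, $h\in H$. For every $f\in L^2(m)$,
\[
(f-\Pi f)\circ\Theta_t\to0\quad\text{weakly as }|t|\to\infty .
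\]
Moreover:
\begin{enumerate}
\item if $\mu=\infty$, then $\Pi=0$;
\item if $\mu<\infty$ and the model is non-arithmetic, which is the case when $H=\RR$, then $\Pi f=\mu^{-1}\int f\,dm$;
\item if $\mu<\infty$ and the model is arithmetic, there is a largest span $d$, and the range of $\Pi$ is spanned by the integer powers of the function $e$ given by $e(\Psi_t)=\exp(2\pi i(t+\gamma)/d)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal N$ be the set of $f$ such that $f\circ\Theta_t\to0$ weakly as $t\to+\infty$. This property is equivalent to $\langle f\circ\Theta_t,f\rangle\to0$, because $f\circ\Theta_t$ stays in the closed span of the translates of $f$. Hence $t\to-\infty$ defines the same space $\mathcal N$.

A function is orthogonal to all weak limit points of all families $f\circ\Theta_t$, $t\to+\infty$, exactly when it lies in $\mathcal N$. Thus $\mathcal N^\perp$ is the closed span of the weak limit points at $+\infty$. By symmetry it is also the closed span of those at $-\infty$.

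Let $g$ be the weak limit of $f\circ\Theta_{t_j}$, where $t_j\to+\infty$. Let $\rho,\rho^+$ be the densities of $x,x^+$, and let $A_K:=\{\rho(x)\le K,\ \rho^+(x^+)\le K\}$. The operator
\[
R\,h:=\one_{A_K}\bigl(h(x)-h(x^+)\bigr)
\]
is bounded from $L^2(m)$ to $L^2$ of the underlying probability space. The sequence $R(f\circ\Theta_{t_j})$ is bounded, and tends to zero in probability by Lemma~\ref{lem:pairs}. It therefore tends to zero weakly, so $Rg=0$. By linearity and continuity, $R$ vanishes on $\mathcal N^\perp$. Letting $K\to\infty$ gives $g(x)=g(x^+)$ almost surely for every $g\in\mathcal N^\perp$.

The same argument at $-\infty$ gives $g(x)=g(x^-)$. Since $\mathcal N^\perp$ is flow-invariant, Lemma~\ref{lem:periods} shows that $\mathcal N^\perp\subset\operatorname{ran}\Pi$. Equivalently $\ker\Pi\subset\mathcal N$, which is the first assertion.

Choose $h_0>0$ in $H$. On $\operatorname{ran}\Pi$ the flow acts as the circle $\RR/h_0\ZZ$, so this space is spanned by eigenfunctions. By ergodicity, an eigenfunction has constant modulus and each frequency is simple. This proves (1).

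Now let $\mu<\infty$. Every eigenfunction is orthogonal to $\mathcal N$ and is thus $H$-invariant. The frequencies therefore form a subgroup of $(2\pi/h_0)\ZZ$, which is trivial if $H=\RR$. An eigenfunction of modulus one and frequency $2\pi/d$ lifts to a function $\exp(2\pi i(t+\gamma(\omega))/d)$ on $\Omega\times\RR$. Such a function is $\widehat T$-invariant exactly when \eqref{eq:span} holds. So $d$ is a span if and only if $2\pi/d$ is a frequency, and (2) and (3) follow.
\end{proof}

\subsection{The renewal theorem}

We can now prove the main result. We use the convention $1/\infty=0$.

\begin{theorem}[Renewal theorem for non-rigid stationary increments]\label{thm:main}
Assume \textnormal{(NR)}.
\begin{enumerate}
\item If the model is non-arithmetic or $\mu=\infty$, then for every $y>0$,
\[
\lim_{t\to\infty}\PP\{W_t\le y\}=\frac1\mu\int_0^y\PP\{M_{-1}\le-u\}\,du .
\]
For positive increments the integrand is $\PP\{\xi_1\ge u\}$.
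\item If, in addition to the assumptions of (1), $U$ is finite on a neighbourhood of $0$, then for every bounded interval $I$,
\[
\lim_{t\to\infty}U(t+I)=\frac{|I|}{\mu}.
\]
\item If the model is arithmetic, $\mu<\infty$, and $U$ is finite on a neighbourhood of $0$, then for the largest span $d$,
\[
\lim_{j\to\infty}\sum_{k\ge0}\PP\{S_k-\gamma_k+\gamma_0=jd\}=\frac d\mu .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $f\in L^1(m)$ be bounded, and let $u:=\varepsilon^{-1}\one_{[-\varepsilon,0]}$. Approximate $\Sigma u$ in $L^1(m)$ by functions in $L^1\cap L^2$. Then \eqref{eq:unfold} and Proposition~\ref{prop:mixing} give
\[
\frac1\varepsilon\int_0^\varepsilon\EE f(\Psi_{t-s})\,ds\longrightarrow\frac1\mu\int f\,dm .
\]
For $0\le s\le\varepsilon$,
\[
\{\varepsilon<W_{t-s}\le y\}\subset\{W_t\le y\}\subset\{W_{t-s}\le y+\varepsilon\}.
\]
The image of $m$ under $(\omega,t)\mapsto-t$ has density $\PP\{M_{-1}\le-u\}$ on $(0,\infty)$. Apply the limit to the two outer events and let $\varepsilon\downarrow0$.

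(2) Let $\overline U(A):=\sum_{k\in\ZZ}\PP\{S_k\in A\}$. Since $S_{-k}$ has the law of $-S_k$, this measure is finite near $0$. For bounded, compactly supported $u,v\ge0$, formula \eqref{eq:unfold} gives
\begin{equation}\label{eq:corr}
\langle\Sigma u,(\Sigma v)\circ\Theta_t\rangle=\int\chi(y-t)\,\overline U(dy),\qquad \chi(y):=\int u(s)v(s-y)\,ds .
\end{equation}
Taking $t=0$ and $u=v$ shows that $\Sigma u\in L^2(m)$ when the support of $u$ is short. By addition, the same holds for every such $u$. Proposition~\ref{prop:mixing} now shows that \eqref{eq:corr} tends to $\mu^{-1}\int u\int v=\mu^{-1}\int\chi$.

The indices $k<0$ contribute only on the event $\{M_0\ge t-c\}$, where $c$ depends on the supports. By \eqref{eq:unfold}, their contribution is at most
\[
\bigl\|\Sigma(\one_{\{M_0\ge t-c\}}\otimes u)\bigr\|_2\,\|\Sigma v\|_2 ,
\]
which tends to zero by dominated convergence. Hence $\int\chi(y-t)\,U(dy)\to\mu^{-1}\int\chi$. It remains to bound $\one_I$ above and below by trapezoidal functions $\chi$.

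(3) Let $F:=\one\{0\le t+\gamma<d\}$ and $f:=\Sigma F$. As in (2), $f\in L^2(m)$. By \eqref{eq:span} and \eqref{eq:unfold},
\[
\langle f,f\circ\Theta_{jd}\rangle=d\sum_{k\in\ZZ}\PP\{S_k-\gamma_k+\gamma_0=jd\},
\qquad
\langle f,e^l\rangle=\int_0^d e^{-2\pi ils/d}\,ds .
\]
Thus $\Pi f$ is the constant $d/\mu$, and the first expression tends to $d^2/\mu$. Negative indices are negligible, as in (2).
\end{proof}

\begin{remark}[What a failure of the renewal theorem requires]
Take $Z_k=\xi_k$, with $U$ finite near $0$. If the applicable conclusion of Theorem~\ref{thm:main} fails, then every $S_n$, and in particular each single increment, is a function of the remaining increments. We do not claim that (NR) is necessary.
\end{remark}

\subsection{Convergence in total variation}

Consider a local model. Let $\mathbf Z_n:=(Z_{n+1},Z_{n+2},\dots)$, with law $P^+$. Let $s_n$ be the mass of the singular part of $\Law(S_n,\mathbf Z_n)$ with respect to $\Leb\otimes P^+$.

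\begin{theorem}[Limit of the total-variation distance]\label{thm:tv}
Let the model be local, with $\mu<\infty$.
\begin{enumerate}
\item If it is non-arithmetic and satisfies \textnormal{(NR)}, then $\lim_{t\to\infty}D(t)=\lim_{n\to\infty}s_n$.
\item Suppose that, for some $n$, the conditional law of $S_n$ given $\mathcal O_n$ has a non-zero absolutely continuous part with positive probability. Then the hypotheses of (1) hold, and $D(t)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The $\sigma$-fields $\mathcal G_t:=\sigma(V\circ\Theta_t)$ decrease in $t$. We first show that their intersection $\mathcal T$ is $m$-trivial.

Let $g$ be bounded and $\mathcal T$-measurable. Replacing $g$ by $\varepsilon^{-1}\int_0^\varepsilon g\circ\Theta_s\,ds$, and letting $\varepsilon\downarrow0$ at the end, we may assume that $g$ is Lipschitz along orbits. In a local model, $V(\Theta_tx)=V(\Theta_tx^+)$ for all sufficiently large $t$. Hence $g(\Theta_tx)=g(\Theta_tx^+)$ almost surely for every fixed $t$. Lemma~\ref{lem:pairs} and the identity $x^-=\Theta_\Delta x^+$ now give
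\[
\frac1K\int_0^K\bigl|g(\Theta_{-t}x^+)-g(\Theta_{\Delta-t}x^+)\bigr|\,dt\to0\quad\text{in } L^1\text{ as }K\to\infty .
\]
With a rational $h$ in place of $\Delta$, this average tends almost surely to $\mu^{-1}\|g-g\circ\Theta_h\|_1$ by Birkhoff's theorem. By the Lipschitz property, that convergence holds simultaneously for all real $h$. So $\Delta$ lies almost surely in the closed group of periods of $g$. Thus $g=\Pi g$, which is constant by Proposition~\ref{prop:mixing}.

The reverse martingale theorem now gives, for every $f\in L^1(m)$,
\begin{equation}\label{eq:K}
\sup_C\Bigl|\int f\,\one_C(V\circ\Theta_t)\,dm-\pi(C)\int f\,dm\Bigr|\to0 .
\end{equation}

Fix $n$, and let $p$ be the density of the absolutely continuous part of $\Law(S_n,\mathbf Z_n)$. Use \eqref{eq:restart} at $n$, and then at $0$ to replace $V^+$ by $V$. Uniformly in $C$,
\[
\PP\{V_t\in C\}=\EE\int p(y,\mathbf Z_0)\,\one\{V_{t-y}\in C\}\,dy+r+o(1),\qquad 0\le r\le s_n .
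\]
By \eqref{eq:unfold} and \eqref{eq:K}, the first term tends uniformly to $(1-s_n)\pi(C)$. Hence $\limsup_tD(t)\le\inf_ns_n$.

For the converse, let $B$ be a $\Leb\otimes P^+$-null set carrying all the singular parts. Let $C_t$ be the set of $(u;z_0,z_1,\dots)$ such that
\[
\bigl(t+u+\xi(z_1)+\dots+\xi(z_j),\ (z_{j+1},z_{j+2},\dots)\bigr)\in B\quad\text{for some } j\ge0 .
\]
Since $\pi\ll\Leb\otimes P^+$, we have $\pi(C_t)=0$. On the other hand, $\PP\{V_t\in C_t\}\ge s_n-\PP\{\nu(t)>n\}$ for every $n$. Thus $D(t)\ge\limsup_ns_n$ for all $t$, and (1) follows.

(2) The law of $\Delta=S_n-S_n'$ has an absolutely continuous part. So (NR) holds with $H=\RR$, and the model is non-arithmetic.

By the Lebesgue decomposition, there is an event $A$ with $\PP(A)>0$ such that the conditional subprobability $\PP\{S_n\in\cdot\,,A\mid\mathcal O_n\}$ is almost surely absolutely continuous. Let $0\le k\le N-n$. Both $S_N-(S_{k+n}-S_k)$ and $\mathbf Z_N$ are functions of the coordinates outside $\{k+1,\dots,k+n\}$. Therefore $\PP\{(S_N,\mathbf Z_N)\in B,\ T^{-k}A\}=0$. It follows that
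\[
s_N\le\PP\Bigl(\bigcap_{k=0}^{N-n}T^{-k}A^c\Bigr),
\]
which tends to zero by ergodicity.
\end{proof}

\subsection{Consequences for convergence rates}

For $X\in L^2(\PP)$ define
\[
\sigma_X(n):=\frac1n\max_{1\le j\le n}\Bigl(\Var\sum_{i=1}^jX\circ T^i\Bigr)^{1/2},
\]
and write $\sigma_\xi$ for $\sigma_{\xi_1}$. The mean ergodic theorem gives $\sigma_X(n)\to0$. Cutting sums into blocks gives
\begin{equation}\label{eq:sub}
\frac rn\,\sigma_X(r)\le\sigma_X(n)\le2\sigma_X(r),\qquad n\ge r .
\end{equation}

\begin{definition}[Score pair]
In a local model, a \emph{score pair} consists of $w,\psi\in L^2(\PP)$ such that $\EE w=1$ and, almost surely,
\begin{equation}\label{eq:ibp}
\EE[w f'(\xi_1)\mid\mathcal O_1]=\EE[\psi f(\xi_1)\mid\mathcal O_1]\qquad\text{for all } f\in C_c^\infty(\RR).
\end{equation}
\end{definition}

Letting $f$ approximate the constant $1$ shows that $\EE\psi=0$. Explicit score pairs are given in Section~\ref{sec:examples}.

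\begin{theorem}[Explicit total-variation bound]\label{thm:rate}
Let the model be local, with $\xi_1>0$ and $\EE\xi_1^2<\infty$, and let $(w,\psi)$ be a score pair. For all integers $r,n\ge1$ and all $t\ge2\mu(r+n)$,
\[
D(t)\le\frac{5\,\sigma_\xi(r)}{\mu}+\sigma_w(n)+\sigma_\psi(n)\Bigl(r\,\sigma_\xi(r)+\frac\mu2\Bigr).
\]
\end{theorem}

\begin{proof}
Fix $C$ and put $\chi(s):=\one\{V_{t+s}\in C\}$. By stationarity and \eqref{eq:unfold},
\[
\PP\{V_t\in C\}=\EE\chi(S_j)\quad\text{for every } j,\qquad r\mu\,\pi(C)=\EE\int_0^{S_r}\chi(s)\,ds .
\]
Define the random linear functional
\[
L(h):=\frac1r\sum_{j=0}^{r-1}h(S_j)-\frac1{r\mu}\int_0^{r\mu}h(s)\,ds .
\]
Then
\begin{equation}\label{eq:step1}
\bigl|\PP\{V_t\in C\}-\pi(C)-\EE L(\chi)\bigr|\le\frac{\EE|S_r-r\mu|}{r\mu}\le\frac{\sigma_\xi(r)}\mu .
\end{equation}
If $0\le h\le1$, then $|L(h)|\le1$. If $h$ is $\ell$-Lipschitz, then
\begin{equation}\label{eq:lip}
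|L(h)|\le\frac\ell r\sum_{j=0}^{r-1}\Bigl(|S_j-j\mu|+\frac\mu2\Bigr).
\end{equation}

Let $N:=r+n$, $\Gamma(u):=\one\{V^+_{t+u}\circ T^N\in C\}$ and $\widetilde\chi(s):=\Gamma(s-S_N)$. By \eqref{eq:restart}, $\chi=\widetilde\chi$ on $[0,\infty)$ when $S_N\le t$. Let $\overline w$ and $\overline\psi$ be the averages of $w\circ T^k$ and $\psi\circ T^k$ over $r\le k<N$. By Markov's inequality and \eqref{eq:sub},
\begin{equation}\label{eq:step2}
\bigl|\EE L(\chi)-\EE[\overline wL(\widetilde\chi)]\bigr|\le2\PP\{S_N>2\mu N\}+\sigma_w(n)\le\frac{4\sigma_\xi(r)}\mu+\sigma_w(n).
\end{equation}

Let $\mathcal H:=\sigma(Z_k:k\le r\text{ or }k>N)$. Both $L$ and $\Gamma$ are $\mathcal H$-measurable. For $r<k\le N$, the difference $S_N-\xi_k$ does not depend on $Z_k$, so \eqref{eq:ibp} at site $k$ applies to $f(S_N)$. Averaging over $k$ gives
\[
\EE[\overline wf'(S_N)\mid\mathcal H]=\EE[\overline\psi f(S_N)\mid\mathcal H].
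\]
Thus the distributional derivative of the signed measure $\EE[\overline w\,\one\{S_N\in\cdot\}\mid\mathcal H]$ has total mass at most $\ell:=\EE[\,|\overline\psi|\mid\mathcal H]$. The convolution of this measure with $\Gamma$ is
\[
h(s):=\EE[\overline w\,\widetilde\chi(s)\mid\mathcal H],
\]
which is therefore $\ell$-Lipschitz. Since $\|\ell\|_2\le\sigma_\psi(n)$, inequality \eqref{eq:lip} and Cauchy--Schwarz give
\[
\bigl|\EE[\overline wL(\widetilde\chi)]\bigr|=|\EE L(h)|\le\sigma_\psi(n)\bigl(r\sigma_\xi(r)+\mu/2\bigr).
\]
Add this to \eqref{eq:step1} and \eqref{eq:step2}.
\end{proof}

\subsection{Lorden's inequality for stationary sequences}

For positive i.i.d.\ increments, Lorden \cite{Lorden} proved that $\sup_t\EE W_t\le\EE\xi_1^2/\mu$. Without independence, the small values of $\xi_1$ matter as well as the large ones. Let $F$ be a law on $(0,\infty)$ with mean $\mu<\infty$. Let $\widehat q$ be the quantile function of the size-biased law $\widehat F(dy)=yF(dy)/\mu$, and set
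\[
\Lambda(F):=\mu\int_0^1\frac{\widehat q(1-u)}{\widehat q(u)}\,du\in[\mu,\infty].
\]

\begin{theorem}[Lorden constant for a given marginal]\label{thm:lorden}
Let $C(F)$ be the supremum of $\EE W_t$ over $t\ge0$ and over all stationary ergodic sequences with marginal law $F$. Then
\[
\tfrac12\Lambda(F)\le C(F)\le\Lambda(F)+\tfrac12\mu .
\]
\end{theorem}

\begin{proof}
For $s\ge0$ we have $W_t\le s+W_{t+s}\le s+\xi_{\nu(t+s)}$. Average over $s\in[0,\xi_1)$ and apply \eqref{eq:unfold}. Regarding $\xi_0$ as a function on $\XX$, we get
\[
\EE W_t\le\frac\mu2+\int_\XX\frac{\xi_0\circ\Theta_t}{\xi_0}\,dm .
\]
Under $m/\mu$, both $\xi_0$ and $\xi_0\circ\Theta_t$ have law $\widehat F$. The Hardy--Littlewood rearrangement inequality bounds the integral by $\Lambda(F)$.

For the lower bound, define a positive $1$-periodic function $y$, up to a countable set, by
\[
y(v):=\widehat q(v),\qquad y(v+\tfrac12):=\widehat q(1-v),\qquad 0<v<\tfrac12 .
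\]
The measure $\mu\,dv/y(v)$ gives mass one to a period, and under it $y$ has law $F$. Let $g$ be the inverse of $v\mapsto\int_0^v\mu\,du/y(u)$, so that $y\circ g=\mu g'$ almost everywhere. For irrational $\varepsilon>0$ and $\phi$ uniform on $[0,1]$, put $v_k:=g(\phi+k\varepsilon)$ and $\xi_k:=y(v_k)$. This sequence is stationary and ergodic with marginal law $F$. Approximating $y\circ g$ in $L^1$ by continuous periodic functions gives
\[
\EE\max_{0\le k\le1/\varepsilon}\bigl|\varepsilon S_k-\mu(v_k-v_0)\bigr|\to0\qquad\text{as }\varepsilon\to0 .
\]

Fix $A>0$ and consider the window $\mu/(2\varepsilon)+[0,A]$. Uniformly over $t$ in this window, $v_{\nu(t)}\to v_0+\frac12$ in probability. Since $y$ is continuous off a countable set, the length $z$ of the shortest inter-renewal interval meeting the window converges in probability to $y(v_0+\frac12)$.

Cut the window at the renewal epochs. The first piece, of length $l$, contributes at least $l^2/2\ge(l-z)z/2$ to $\int W_t\,dt$. Every later piece of length $l$ contributes at least $lz/2$. So the average of $W_t$ over the window is at least $\frac z2(1-z/A)^+$. Apply Fatou's lemma as $\varepsilon\to0$, and then let $A\to\infty$. This gives $C(F)\ge\frac12\EE\,y(v_0+\frac12)=\frac12\Lambda(F)$.
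\end{proof}

\begin{remark}[The Pareto threshold]
For the tail $(1+y/b)^{-\alpha}$ with $\alpha>1$, we have $\widehat q(u)\asymp u^{1/2}$ and $\widehat q(1-u)\asymp u^{-1/(\alpha-1)}$ as $u\downarrow0$. Hence $C(F)<\infty$ exactly when $\alpha>3$. For independent increments the threshold is $\alpha>2$.
\end{remark}

\section{Illustrative examples and optimality of the rate}\label{sec:examples}

\subsection{Quasi-renewal processes in a stationary environment}

Let $J=(J_k)$ be any stationary ergodic sequence, and let $\theta_k=\theta(J_k)>0$. Let $\zeta_k>0$ be i.i.d.\ with law $\Phi$, independent of $J$. Put
\[
\xi_k:=\min\{\zeta_k,\theta_k\},\qquad Z_k:=(\zeta_k,J_k),
\]
and assume $\mu<\infty$. The sequence $Z$ is ergodic, being the product of an i.i.d.\ sequence and an ergodic one. Fix $b>0$ with $q:=\PP\{\theta_1\ge b\}>0$, and write $I_k:=\one\{\theta_k\ge b\}$.

\begin{corollary}[Unconditional convergence]\label{cor:quasi}
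If $\Phi$ has a non-zero absolutely continuous part on $(0,b)$, then $D(t)\to0$.

Suppose further that $\EE\xi_1^2<\infty$, and that the density $p$ of this part is at least $c>0$ on some interval $(a,b)$. Then
\begin{equation}\label{eq:quasirate}
D(t)\le C\,\delta(\lfloor\sqrt t\rfloor),\quad t\ge1,\qquad\text{where }\ \delta(r):=r^{-1/2}+\sigma_\xi(r)+\sigma_{I_1}(r).
\end{equation}
The constant $C$ depends only on $a,b,c,\mu$ and a lower bound for $q$.
\end{corollary}

\begin{proof}
Given $J$ and the variables $\zeta_k$, $k\ne1$, the law of $\xi_1$ agrees with $\Phi$ on $(0,b)$ whenever $I_1=1$. So Theorem~\ref{thm:tv}(2) applies with $n=1$.

For the rate, let $\rho$ be a smooth probability density with compact support in $(a,b)$, and put
\[
w:=\frac{I_1}{q}\,\frac{\rho(\zeta_1)}{p(\zeta_1)},\qquad \psi:=-\frac{I_1}{q}\,\frac{\rho'(\zeta_1)}{p(\zeta_1)} .
\]
Both ratios are taken to be zero outside $(a,b)$ and on a Lebesgue-null set carrying the singular part of $\Phi$. These variables are bounded, and integration by parts in $\zeta_1$ gives \eqref{eq:ibp}. Given $J$, the translates of $\psi$ are independent and centred, and so are those of $w-I_1/q$. Therefore
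\[
\sigma_\psi(n)\le Cn^{-1/2},\qquad \sigma_w(n)\le Cn^{-1/2}+q^{-1}\sigma_{I_1}(n).
\]
For $t\ge4\mu$, apply Theorem~\ref{thm:rate} with $n=\lfloor t/(4\mu)\rfloor$ and $r=\lfloor\sqrt n\rfloor$, and use \eqref{eq:sub}. Smaller $t$ are covered by increasing $C$.
\end{proof}

\begin{remark}[Comparison with the conditional theorem]
Assumption~4 of \cite{KZ} gives $\Phi$ a positive density beyond some threshold. If the upper comparison intensity there has finite mass up to some $b$ beyond that threshold, then $q>0$. For stationary ergodic $\theta$, the first part of Corollary~\ref{cor:quasi} then applies. It needs no condition (RD), no coupling hypothesis and no mixing.
\end{remark}

\subsection{Markov-modulated benchmark: the rate is optimal}

If $\delta(r)=O(r^{-\kappa})$ with $0<\kappa\le\frac12$, then \eqref{eq:quasirate} gives $D(t)=O(t^{-\kappa/2})$. In particular, summable covariances of $(\xi_k)$ and $(I_k)$ give $t^{-1/4}$. These exponents cannot be improved uniformly over the class.

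\begin{proposition}[Worst-case optimality]\label{prop:optimal}
Fix $\kappa\in(0,\frac12]$, and take $\Phi=\mathrm{Exp}(\frac12)$ and $b=1$. There are constants $A,c_0>0$ such that, for every large integer $R$, some finite-state Markov-modulated exponential model of the above form satisfies
\[
\mu=1,\qquad q\ge c_0,\qquad \delta(j)\le Aj^{-\kappa}\ \text{ for all } j\ge1,\qquad D(R^2)\ge c_0R^{-\kappa}.
\]
\end{proposition}

\begin{proof}
Put $\eta:=R^{-\kappa}\le\frac12$ and $\mu_j:=1+\eta\cos(2\pi j/R)$ for $j\in\ZZ/R\ZZ$. Let $Y_k:=Y_0+k$, with $Y_0$ uniform on $\ZZ/R\ZZ$. Given $Y$, let the $\theta_k$ be independent and exponential with rates $1/\mu_{Y_k}-\frac12$. Take $J_k:=(Y_k,\theta_k)$.

Given $Y$, the $\xi_k$ are independent and exponential with means $\mu_{Y_k}$. The conditional means of $\xi_k$ and $I_k$ have period $R$ and oscillation $O(\eta)$. Hence sums of $j$ consecutive terms have standard deviation $O(\sqrt j+\eta\min\{j,R\})=O(j^{1-\kappa})$. This proves the first three assertions.

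The process $X_t:=Y_{\nu(t)}$, $t\ge0$, is a Markov chain that jumps from $j$ to $j+1$ at rate $1/\mu_j$. It starts from the uniform law, while its law under $\pi$ is $(\mu_j/R)_j$. For $|z|\le\frac14$,
\[
\sum_j\log(1+z\mu_j)=Rz+O(R|z|^2).
\]
By Rouch\'e's theorem, this sum equals $2\pi i$ at some point $z=2\pi i/R+O(R^{-2})$. Put
\[
f(j):=\prod_{l=0}^{j-1}(1+z\mu_l)=e^{2\pi ij/R}\bigl(1+O(\eta)\bigr),\qquad 0\le j\le R .
\]
Then $f(R)=f(0)$ and $f(j+1)-f(j)=z\mu_jf(j)$. So $f$ is an eigenfunction of the generator with eigenvalue $z$, and $\sum_j\mu_jf(j)=0$. Consequently $f$ has equilibrium mean zero, and
\[
\EE f(X_0)=-\frac\eta R\sum_j\cos(2\pi j/R)f(j)=-\frac\eta2+O(\eta^2),
\qquad \EE f(X_t)=e^{zt}\,\EE f(X_0).
\]
Since $\operatorname{Re}z=O(R^{-2})$ and $f$ is bounded uniformly in $R$, it follows that $D(R^2)\ge c_0\eta$.
\end{proof}

\subsection{Functions of independent innovations, and long memory}

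\begin{corollary}[Summable physical dependence]
Let the $Z_k$ be i.i.d., and let $\xi_k=g(\dots,Z_{k-1},Z_k)$ be square-integrable with $\mu>0$. Suppose that $\sum_k\|\xi_k-\xi_k'\|_2<\infty$ when $Z_1$ is resampled, and that $\sigma^2:=\lim_n n^{-1}\Var S_n>0$. Then \textnormal{(NR)} holds, so Theorem~\ref{thm:main} applies.
\end{corollary}

\begin{proof}
The series for $\Delta$ converges absolutely almost surely. With $\mathcal F_j:=\sigma(Z_k:k\le j)$,
\[
\EE[\Delta\mid\mathcal F_1]=\sum_{k\ge1}\bigl(\EE[\xi_k\mid\mathcal F_1]-\EE[\xi_k\mid\mathcal F_0]\bigr).
\]
Under the stated summability, the $L^2$ norm of this series equals $\sigma$ \cite{Wu}. Hence $\Delta$ is not almost surely zero.
\end{proof}

These are the hypotheses of the non-degenerate central limit theorem in \cite{Wu}. No continuity of $g$ and no smoothness of the innovations is required.

\begin{corollary}[Long-memory durations]
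Let $\xi_k=e^{Z_k}$, where $Z$ is fractional Gaussian noise with Hurst index $\beta\in(\frac12,1)$. Then $D(t)=O(t^{-\beta(1-\beta)})$.
\end{corollary}

\begin{proof}
The spectral density of $Z$ is of order $|\lambda|^{1-2\beta}$ on $[-\pi,\pi]$, so its reciprocal is integrable. By Kolmogorov's interpolation theorem \cite{Rozanov}, the error $\epsilon:=Z_1-\EE[Z_1\mid\mathcal O_1]$ has variance $v>0$, and the sequence of its translates has spectral density proportional to that reciprocal. Gaussian integration by parts shows that $w=\xi_1/\mu$ and $\psi=\epsilon/(v\mu)$ form a score pair.

The spectral density of order $|\lambda|^{2\beta-1}$ gives $\sigma_\psi(n)=O(n^{-\beta})$. Since $\operatorname{Cov}(\xi_0,\xi_k)=O(k^{2\beta-2})$, both $\sigma_\xi(n)$ and $\sigma_w(n)$ are $O(n^{\beta-1})$. Apply Theorem~\ref{thm:rate} with $n=\lfloor t/(4\mu)\rfloor$ and $r=\lfloor n^\beta\rfloor$.
\end{proof}

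\subsection{Hazard bounds given the past are not enough}

Condition (NR) conditions on both the past and the future. A standard Cox construction shows that the future cannot be omitted.

\begin{proposition}[A rigid benchmark]
For each $\varepsilon\in(0,1)$ there is a non-arithmetic stationary ergodic sequence of positive times with $\mu=1$ and the following properties. The hazard rate of $\xi_1$ given $(\xi_k)_{k\le0}$ lies in $[1-\varepsilon,1+\varepsilon]$, the measure $U$ is dominated by the renewal measure of $\mathrm{Exp}(1+\varepsilon)$, and Blackwell's theorem fails.
\end{proposition}

\begin{proof}
Let $X$ be a centred stationary Gaussian process with covariance
\[
r(t)=\prod_{k\ge1}\cos(2\pi t/k!).
\]
Its spectral measure is the law of $\sum_k\pm2\pi/k!$ with independent fair signs, which is compactly supported and has no atoms. So $X$ has continuous paths and is weakly mixing \cite{CFS}. The Cox process with intensity $\lambda_t=1+\varepsilon\sin X_t$ is then weakly mixing too \cite[Section~12.3]{DVJ}.

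Let $Z_k=\xi_k$ be its intervals under the Palm measure. They are stationary and ergodic with mean one. They are non-arithmetic, because a span would give an eigenfunction of the flow. The hazard bounds follow from those on $\lambda_t$. On $(0,\infty)$ the renewal density is
\[
\EE\lambda_0\lambda_t=1+\varepsilon^2e^{-1}\sinh r(t)\le1+\varepsilon,
\]
which gives the domination. Finally, $r(j!+s)\to r(s)$ as $j\to\infty$. For small $h>0$, the limit of $U((j!,j!+h])$ therefore exceeds $h$.
\end{proof}

\section{Conclusion}

For stationary ergodic increments of positive mean, Theorem~\ref{thm:main} derives the renewal theorem from non-rigidity, with finiteness of $U$ near the origin needed for the statements about $U$. In local models of finite mean, a non-singular conditional law gives convergence of the entire future in total variation. Under the assumptions of Theorem~\ref{thm:rate}, the distance is controlled by variances of ergodic averages.

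For quasi-renewal processes in a stationary ergodic environment, these results give convergence without (RD), and the rate \eqref{eq:quasirate} under a local density bound and a second moment. That rate is optimal over the class, although individual models may converge faster. It remains open to describe which rigid sequences satisfy the renewal theorem, and to treat non-stationary environments.

\end{document}
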